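\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\vmin}{v_\text{min}}
\newcommand{\vmax}{v_\text{max}}
\newcommand{\I}{\text{I}}
\newcommand{\II}{\text{II}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rh}{\hat{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Gated two-phase quadratic integrate-and-fire neurons:\\ Exact low-dimensional description with phase-independent inputs and Cauchy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-phase quadratic integrate-and-fire (QIF) neuron has finite spikes and an exact mean-field description, provided that inputs act differently in its two phases.
We construct a finite-voltage neuron in which currents, synaptic pulses, Ohmic gap junctions, Lorentzian heterogeneity and independent Cauchy noise are all simply added to the voltage equation.
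The price is one angular gating variable, with kinetics matched to the constant gap-junction conductance.
For initial data of Lorentzian type, the firing rate and principal-value mean voltage obey three exact real equations.
Large finite networks follow the same equations, forced by the population average of the noise and heterogeneity.
The two-phase model reappears as the limit of fast gating.
We also prove what is lost without a gating variable.
For identical, uncoupled, noiseless, periodically firing two-phase neurons with a weak phase-independent current, the least worst-case error in the mean voltage of any $d$-variable description lies between $A/(d+2)$ and $A/d$, where $A$ is the spike amplitude.
\end{abstract}

\maketitle

Ensembles of quadratic integrate-and-fire (QIF) neurons~\cite{ek} with Lorentzian heterogeneity reduce exactly to one complex equation~\cite{oa,mpr}, and Cauchy noise enters that equation in the same way as the heterogeneity~\cite{tanaka,tp,pcp,cm}.
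Their voltage, however, passes through infinity at every spike.
Cestnik~\cite{cestnik} recently folded this excursion into a second phase inside a finite interval $[\vmin,\vmax]$, with $\vmin<0<\vmax$, and kept the reduction.
In return, an input added to $\dot v$ in the first phase must be multiplied by $(v-\vmin-\vmax)^2/(\vmin\vmax)\le0$ in the second.
A depolarizing current then hyperpolarizes the cell, and gap-junction currents need not sum to zero.
Reference~\cite{cestnik} considers this rule unphysical for independent noise, and leaves open an extension that would treat Cauchy noise exactly.

We give such an extension and show that it is economical.
With one gating variable, the rule can be dropped for all inputs at once (Theorem~1).
Without one, even a weak additive current rules out an exact description, and the best approximation is asymptotically no better than simulating a few neurons (Theorem~2).
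Finally, if the QIF equation is to be retained and the mean voltage is to be the only new macroscopic variable, the form of our neuron is forced (Theorem~3).

\emph{Gated neuron. }
Regard $\Rh=\R\cup\{\infty\}$ as a circle through the angle $2\arctan x$.
Fix a conductance $\lambda>0$ and a real Lipschitz function $k$ on this circle; in particular, $k$ is bounded.
Neuron $j$ has a voltage $v_j\in\R$ and a gating variable $w_j\in\Rh$, which obey
\begin{subequations}\label{eq:micro}
\begin{align}
\dot v_j&=F_j+I+JR+g(V-v_j)+\eta_j+\xi_j\,,\label{eq:v}\\
\dot w_j&=(v_j+w_j)^2-F_j-gw_j\,,\label{eq:w}\\
F_j&=k(v_j+w_j)-\lambda v_j\,.\label{eq:F}
\end{align}
\end{subequations}
Here $I(t)$ is a locally bounded current, $R$ is the firing rate, $V$ is the mean voltage, and $J\in\R$ and $g\ge0$ are constants.
The $\eta_j$ are Lorentzian with center $\eta_0$ and half width $\Delta\ge0$.
The noise is $\xi_j=\dot L_j$, where $L_j$ is a Cauchy process, $\E e^{isL_j(t)}=e^{-\gamma|s|t}$ with $\gamma\ge0$.
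All $\eta_j$ and $L_j$ are independent, and the equations are read in integrated form.

No input appears in Eq.~\eqref{eq:w}, although its decay term contains the constant $g$.
In the angle $\phi=2\arctan w$ this equation is regular:
\begin{equation*}
\dot\phi=2\big(v\cos\tfrac\phi2+\sin\tfrac\phi2\big)^2-(1+\cos\phi)F-g\sin\phi\,.
\end{equation*}
A spike is registered when $\phi$ passes $\pi$, where $\dot\phi=2$.
There is no reset.

Let $v_j^0$ be the voltage of a passive membrane ($k=0$) with the same initial value and the same $I,R,V,\eta_j,\xi_j$.
With $\mu=\lambda+g$,
\begin{equation}\label{eq:passive}
v_j(t)=v_j^0(t)+\int_0^t e^{-\mu(t-s)}k(v_j+w_j)\,ds\,.
\end{equation}
Spiking therefore adds at most $\max|k|/\mu$ to the passive response.
Bounded inputs give a voltage that is bounded for all time.
Under Cauchy noise the voltage stays finite but has heavy tails, as it must when the jumps are additive.

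\emph{Ansatz. }
The Lorentzian variable is the sum $x_j=v_j+w_j$.
For $\im Q>0$ define
\begin{equation}\label{eq:ansatz}
\rho_Q(x)=\frac1\pi\frac{\im Q}{|x-Q|^2}\,,\quad K(Q)=\int k\rho_Q\,dx\,.
\end{equation}
The function $K$ is bounded and harmonic.
We assume that the initial states are independent, identically distributed, and independent of the $\eta_j$ and $L_j$, that $x_j(0)$ has density $\rho_{Q(0)}$, and that $v_j(0)$ is bounded with mean $V(0)$.

\emph{Exact macroscopic equations. }
The ensemble follows
\begin{subequations}\label{eq:macro}
\begin{align}
\dot Q&=Q^2+I+JR+g(V-Q)+\eta_0+i\Gamma\,,\label{eq:Q}\\
\dot V&=K(Q)-\lambda V+I+JR+\eta_0\,,\label{eq:V}
\end{align}
\end{subequations}
where $R=\im Q/\pi$ and $\Gamma=\Delta+\gamma$.

We give this statement two precise meanings.
An \emph{infinite ensemble} is a neuron~\eqref{eq:micro} driven by deterministic, locally bounded functions $R$ and $V$, such that $\int_0^tR$ is its expected spike count and $V=\lim_{X\to\infty}\E[v\,1_{|v|\le X}]$.
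This principal value is the convention of Ref.~\cite{mpr}.
In a \emph{finite network} of $N$ neurons, $V$ is the arithmetic mean $V_N$, and $R\,dt$ is $d\nu_N$, where $\nu_N(t)$ is the number of spikes per neuron up to time $t$.

\textbf{Theorem 1.}
\emph{Assume the initial data above.}

(a) \emph{Equations~\eqref{eq:macro} have a unique global solution, with $\im Q>0$. It gives the unique infinite ensemble, and $x_j(t)$ has density $\rho_{Q(t)}$.}

(b) \emph{Let $(Q,V)$ solve Eqs.~\eqref{eq:macro} with $\eta_0$ replaced by $N^{-1}\sum_j(\eta_j+\xi_j)$ in Eq.~\eqref{eq:V} only. For every $T$, the finite network satisfies}
\begin{equation*}
\sup_{t\le T}\Big(|V_N-V|+\Big|\nu_N-\frac1\pi\int_0^t\im Q\Big|\Big)\to0
\end{equation*}
\emph{in probability as $N\to\infty$.}

\emph{Why does this work? }
Adding Eqs.~\eqref{eq:v} and~\eqref{eq:w} cancels $F_j$ and leaves a standard QIF equation,
\begin{equation}\label{eq:x}
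dx=(x^2-gx+\eta)\,dt+dL+dB\,,
\end{equation}
with common input $dB=(I+JR+gV)\,dt$.
The average of $F_j$ needs only the law of $x$ and the mean voltage, so the equations close.

For the proof, fix $T$.
Let $\mathcal B_M$ be the set of right-continuous functions $B$ that vanish for $t<0$ and have total variation at most $M$ up to time $T$.
Let $Q[B]$ start from $Q(0)$ and solve
\begin{equation*}
dQ=(Q^2-gQ+\eta_0+i\Gamma)\,dt+dB\,.
\end{equation*}
Write $n(t)$ for the number of passages of $x$ through $\infty$.

\textbf{Lemma.}
\emph{For $B\in\mathcal B_M$ and $t\le T$:}

(i) \emph{$Q[B]$ stays in a compact subset of the upper half-plane that depends on $B$ only through $M$.}

(ii) \emph{$n(T)\le\Xi+(1+T)\sqrt M$, where $\Xi$ is an integrable function of $(\eta,L)$ that does not depend on $B$ or $M$.}

(iii) \emph{If $B$ is deterministic, $x(t)$ has density $\rho_{Q[B](t)}$ and $\E n(t)=\pi^{-1}\int_0^t\im Q[B]$.}

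For regular inputs, part (iii) is the known reduction~\cite{mpr,pcp,cm}.
We include a proof because we need it for pulses.

\emph{Proof.}
Put $W=L+B$.
Then $x-W=\chi/\psi$, where
\begin{equation}\label{eq:linear}
\dot\psi=-\chi-W\psi\,,\quad
\dot\chi=(W-g)(\chi+W\psi)+\eta\psi\,.
\end{equation}
The solution of this linear system depends continuously on $W\in L^2[0,T]$, uniformly in time, also for complex data.

(i) The function $Q[B]$ corresponds to $W=B$ and $\eta=\eta_0+i\Gamma$.
Both $\psi$ and $\chi$ are bounded in terms of $M$, and
\begin{equation*}
\tfrac{d}{dt}\big[e^{gt}\im(\chi\bar\psi)\big]=e^{gt}\,|\psi|^2\im\eta\ge0\,.
\end{equation*}
Hence $|\psi|$ and $\im Q=\im(\chi\bar\psi)/|\psi|^2$ are bounded away from zero.

(ii) Let $\Pi$ count the jumps of $L$ of modulus greater than $1$, and let $\tilde L$ be $L$ with these jumps removed.
The variables $\Pi$, $\sup|\tilde L|$ and $\sqrt{|\eta|}$ are integrable.
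Cut $[0,T]$ at these jumps, and at no more than $\sqrt M$ further times, so that $B$ varies by at most $\sqrt M$ on each half-open piece.
Set
\begin{equation*}
D=1+g+\sqrt{|\eta|}+2\sup|\tilde L|+\sqrt M\,.
\end{equation*}
On a piece starting at $t_0$, the variable $y=x-W+W(t_0)$ obeys $\dot y=(y+a)^2+b$, with $a=W-W(t_0)-g/2$ and $b=\eta-g^2/4$.
Since $a^2+|b|\le D^2$,
\begin{equation}\label{eq:compare}
\tfrac12y^2-D^2\le\dot y\le2(y^2+D^2)\,.
\end{equation}
Spikes within a piece are thus at least $\pi/(2D)$ apart.
This gives $n(T)\le1+\Pi+\sqrt M+TD$.

(iii) Given $\eta$ and $L$, the flow is a real M\"obius map.
It sends $\rho_{Q(0)}$ to $\rho_q$, where $q$ solves Eq.~\eqref{eq:x} from the complex value $Q(0)$~\cite{mccullagh,mms}.
Hence $\E e^{isx(t)}=\E e^{isq(t)}$ for $s>0$.

Replace $L$ by its step approximation on a grid of mesh $\delta$ ending at $t$.
By the identity in (i), $q(t)$ stays in the upper half-plane when $\eta$ and the increments of $L$ are moved into the upper half-plane.
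So $e^{isq(t)}$ is bounded and analytic in each of them.
By Poisson's formula, averaging replaces $\eta$ by $\eta_0+i\Delta$ and each increment by $i\gamma\delta$.
Letting $\delta\to0$ in Eq.~\eqref{eq:linear} gives $\E e^{isx(t)}=e^{isQ[B](t)}$, which identifies the density.

For the rate, let $\tau_X$ be the time spent in $|x|>X$ before $t$.
Almost surely no spike falls at $0$ or $t$, and each spike contributes $(2+o(1))/X$.
Hence $X\tau_X\to2n(t)$ as $X\to\infty$.

This convergence is dominated.
If $X<4D$, then $X\tau_X\le4DT$.
Otherwise $|x|>X$ implies $|y|>X/2$, where Eq.~\eqref{eq:compare} gives $\dot y\ge y^2/4$.
Each visit to that region lasts at most $16/X$, and a piece has at most two more visits than spikes.
Since $X\Pr(|x|>X)\to2\im Q[B]/\pi$ uniformly in time, the claim follows. $\square$

\emph{Proof of Theorem 1(a).}
The right-hand side of Eqs.~\eqref{eq:macro} is locally Lipschitz for $\im Q>0$.
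To exclude blow-up, and for later use, replace $\eta_0\,dt$ in Eq.~\eqref{eq:V} by $d\Lambda$, where $\Lambda$ is any bounded right-continuous path with $\Lambda(0)=0$.
On an interval of existence within $[0,T]$, let $\nu=\int R$ and let $M$ be the variation of $B$.
Variation of constants in Eq.~\eqref{eq:V} bounds $|V|$ by a multiple of $1+\nu+\sup|\Lambda|$.
Together with the Lemma, this gives
\begin{equation}\label{eq:apriori}
\begin{aligned}
M&\le C(1+\nu+\sup|\Lambda|)\,,\\
\nu&\le\E\Xi+(1+T)\sqrt M\,.
\end{aligned}
\end{equation}
Thus $M\le C'(1+\E\Xi+\sup|\Lambda|)$.
By part (i), the solution stays in a compact set and is global.

In an infinite ensemble, part (iii) gives Eq.~\eqref{eq:Q} and $R=\im Q/\pi$.
By Eq.~\eqref{eq:passive}, $v(t)=\beta+\zeta$, where $|\beta|$ is bounded by a constant $C$ and
\begin{equation*}
\zeta=\int_0^te^{-\mu(t-s)}\big[(\eta-\eta_0)\,ds+dL\big]
\end{equation*}
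is symmetric Cauchy or zero.
The events $|v|\le X$ and $|\zeta|\le X$ differ only when $\big||\zeta|-X\big|\le C$, which has probability $O(X^{-2})$.
The principal value of $v$ is therefore $\tilde V=\E\beta$, and
\begin{equation*}
\dot{\tilde V}=-\mu\tilde V+K(Q)+I+JR+gV+\eta_0\,.
\end{equation*}
Setting $\tilde V=V$ gives Eq.~\eqref{eq:V}.
Conversely, drive a neuron with the solution of Eqs.~\eqref{eq:macro}.
Its rate is $R$ by part (iii), and $\tilde V=V$ because both solve the last equation from the same initial value. $\square$

\emph{What changes in a finite network? }
The average $\Lambda_N(t)=N^{-1}\sum_j[\eta_jt+L_j(t)]$ has the same law for every $N$.
Additive Cauchy noise therefore survives in the arithmetic mean voltage, and gap junctions return it to all neurons as a common input.
For $g=0$ it does not reach $Q$, and the limiting rate is deterministic.
For $g>0$ the common input is correlated with the individual noises, so we use a law of large numbers that is uniform over inputs.

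\emph{Proof of Theorem 1(b).}
The gap-junction currents cancel in the average of Eq.~\eqref{eq:v}:
\begin{equation}\label{eq:VN}
dV_N=(\bar k-\lambda V_N+I)\,dt+J\,d\nu_N+d\Lambda_N\,,
\end{equation}
where $\bar k=N^{-1}\sum_jk(x_j)$.
Each $x_j$ solves Eq.~\eqref{eq:x} with $B_N=\int(I+gV_N)+J\nu_N$.

Between spikes, the variables $(v_j-L_j,\phi_j)$ solve a locally Lipschitz system without blow-up.
A pulse moves no $\phi_j$, so it causes no simultaneous spike.
Part (ii) holds path by path, so the bounds~\eqref{eq:apriori} apply to the network with $N^{-1}\sum_j\Xi_j$ in place of $\E\Xi$.
Spikes therefore cannot accumulate.
Moreover, $B_N\in\mathcal B_M$ with probability close to one for large $M$, uniformly in $N$.

By Helly's theorem, $\mathcal B_M$ is compact in $L^2$.
Consider $n(t)$ and $\int_0^tk(x)$ as random functions of $(t,B)\in[0,T]\times\mathcal B_M$.
By Eq.~\eqref{eq:linear}, they are almost surely continuous at each fixed point; for $n$ this uses $\Pr(x(t)=\infty)=0$.
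They have integrable bounds, by part (ii) and the boundedness of $k$.
We can therefore cover the parameter set by finitely many balls on which their expected oscillation is as small as we wish.
The law of large numbers, applied to the supremum and infimum on each ball, shows that their population averages converge uniformly in $(t,B)$, in probability.
This is the standard bracketing argument~\cite{nm}.

Uniformity lets us substitute the random input $B_N$.
With $Q_N=Q[B_N]$, part (iii) gives
\begin{align*}
\nu_N&=\frac1\pi\int_0^t\im Q_N+o(1)\,,\\
\int_0^t\bar k&=\int_0^tK(Q_N)+o(1)\,,
\end{align*}
uniformly on $[0,T]$ and in probability.
Also $V_N(0)\to V(0)$.
Hence $(Q_N,V_N)$ and $(Q,V)$ satisfy the same integral equations up to an error $o(1)$.
By Eq.~\eqref{eq:apriori} and part (i), both stay in a fixed compact convex set with probability close to one.
Gronwall's inequality finishes the proof. $\square$

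\emph{Example. }
Let $U$ be the fold of Ref.~\cite{cestnik}.
It equals $x$ on $[\vmin,\vmax]$ (phase~$\I$) and $\vmin+\vmax-\vmin\vmax/x$ elsewhere (phase~$\II$).
Choose
\begin{equation}\label{eq:k}
k=U^2+\lambda U\,.
\end{equation}
In phase~$\I$ this gives $F=(v+w)^2+\lambda w$ and $\dot w=-\mu w$.
The gating variable simply decays, and at $w=0$ the neuron is the standard QIF neuron for every input.

The moments computed in Ref.~\cite{cestnik} give $K$ explicitly.
With $A=\vmax-\vmin$ and $Q^\II=\vmin+\vmax-\vmin\vmax/\bar Q$,
\begin{equation}\label{eq:K}
\begin{aligned}
K(Q)&=\tfrac1\pi\im\big[\Phi(Q)+\Phi(Q^\II)\big]\,,\\
\Phi(Q)&=AQ+(Q^2+\lambda Q)\log\frac{Q-\vmax}{Q-\vmin}\,.
\end{aligned}
\end{equation}

For large $\lambda$ the voltage follows the two-phase waveform.
Without noise, and with $I_*=I+JR+gV+\eta$ bounded, the deviation $e=v-U(x)$ obeys
\begin{equation*}
\dot e+\mu e=U^2-x^2U'+g(xU'-U)+(1-U')I_*\,.
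\end{equation*}
The right-hand side vanishes in phase~$\I$ and is bounded in phase~$\II$.
So $e=O(1/\lambda)$ after a transient.

The macroscopic limit includes the noise.
Let $V_1(Q)=\int U\rho_Q\,dx$ be the mean voltage of Ref.~\cite{cestnik}.
Since $K/\lambda$ is bounded for $\lambda\ge1$, the bounds~\eqref{eq:apriori} are uniform in $\lambda$, and $\dot Q$ is bounded on $[0,T]$.
Equation~\eqref{eq:V} then gives $V-V_1(Q)=O(e^{-\lambda t}+1/\lambda)$.
As $\lambda\to\infty$, Eq.~\eqref{eq:Q} becomes Eq.~(18) of Ref.~\cite{cestnik} with $\Delta$ replaced by $\Delta+\gamma$.
The phase-dependent rule, for noise as for currents, is thus the fast-gating limit of additive input.

Other waveforms are equally accessible.
Take $g=0$ and a constant total current $c>0$, so that $x=\sqrt c\tan(\sqrt c\,t)$.
Let $u(t)$ have period $\pi/\sqrt c$ and a Lipschitz derivative.
Setting $k(x(t))=\dot u+\lambda u-c$ makes $u$ the exact, attracting voltage trace.

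\emph{Is the gating variable needed? }
Return to one voltage that switches phase at $\vmin$ and $\vmax$, and add the current identically in both phases:
\begin{equation}\label{eq:bare}
\dot v=f^{(p)}(v)+I(t)\,,\qquad p\in\{\I,\II\}\,.
\end{equation}
Let $f^\I>0>f^\II$ be $C^1$ on $[\vmin,\vmax]$.
This includes the neuron of Ref.~\cite{cestnik} with $f^\I=v^2+c$ and $c>0$.
Inputs are piecewise continuous with $|I|\le\varepsilon$, where $0<\varepsilon<\min|f^{(p)}|$.
Consider infinitely many identical, uncoupled, noiseless neurons, initially spread uniformly in time along the cycle.

A \emph{$d$-variable description} has a state $q(t)\in\R^d$ and a prediction $\hat V(t)$, with two properties.
First, $q(t)$ depends continuously on the input up to $t$, in the uniform norm.
Second, later predictions are determined by $t$, $q(t)$ and the later input.
Every well-posed system of $d$ differential equations qualifies, with any readout.
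Let $E_d$ be the infimum, over descriptions, of $\sup_{I,t}|V-\hat V|$.

\textbf{Theorem 2.}
\emph{For the ensemble~\eqref{eq:bare}, every $d\ge1$ and every such $\varepsilon$,}
\begin{equation}\label{eq:law}
\frac A{d+2}\le E_d\le\frac Ad\,.
\end{equation}

An accuracy of one percent of the spike amplitude thus needs at least $98$ variables, and $100$ suffice.
For the gated neuron, three variables give zero error.

\emph{Proof.}
Rescale time so that the period is $1$, and let $u(\theta)$ be the voltage at time $\theta\in\R/\mathbb Z$ along the unforced cycle.
Equation~\eqref{eq:bare} is exactly
\begin{equation*}
\dot\theta=1+Z(\theta)I\,,\qquad Z=1/f^{(p)}(u)\,.
\end{equation*}
The velocity is positive, so the flow consists of circle homeomorphisms that depend continuously on the input.

For the upper bound, follow the real-valued phases of $d$ neurons that start equally spaced.
Each arc between neighbors keeps mass $1/d$.
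Estimate its mean voltage by the midpoint of the range of $u$ on it.
Since $u$ has total variation $2A$, the error is at most $A/d$.

For the lower bound, we first show that weak inputs can rearrange the ensemble.
Call a continuous family of circle homeomorphisms, with a compact parameter set, \emph{realizable} if it is a uniform limit of families of flow maps.
Within each approximating family, the inputs must share an integer duration and depend continuously on the parameter.
Realizability is preserved by composition, continuous reparametrization and uniform limits.

Let $\mathcal L$ consist of the smooth vector fields $Y$ whose flow $(e^{\tau Y})_{|\tau|\le1}$ is realizable.
Suppose a realizable family satisfies
\begin{equation}\label{eq:euler}
P_\tau(\theta)=\theta+\tau Y(\theta)+o(\tau)
\end{equation}
uniformly in $\theta$, with $Y$ smooth.
The convergence of Euler's method gives $(P_{\tau/n})^n\to e^{\tau Y}$ uniformly, so $Y\in\mathcal L$.
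Applying this to products and commutators of flows shows that $\mathcal L$ is a Lie algebra.
For a commutator, use the times $\sqrt{|\tau|}$ and $\operatorname{sgn}(\tau)\sqrt{|\tau|}$.

Now apply $I=\tau\cos(2\pi mt+\varphi)$ for one period, with $m\ge1$.
Because $Z$ is piecewise $C^1$, Eq.~\eqref{eq:euler} holds with $Y=\re(Z_me^{2\pi im\theta-i\varphi})$, where $Z_m$ is a Fourier coefficient of $Z$.
Call $m$ \emph{available} if $\mathcal L$ contains $\cos2\pi m\theta$ and $\sin2\pi m\theta$.
Every $m$ with $Z_m\ne0$ is available.
There are infinitely many, since $Z$ jumps.
They have no common divisor, since $Z$ is positive on exactly one arc.

Brackets show that the difference of two distinct available modes is available.
The least one therefore divides all the others and equals $1$.
Repeated subtraction makes every mode available, and the bracket of cosine and sine gives the constants.
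So $\mathcal L$ contains all trigonometric polynomials.
It follows that every compact continuous family of smooth isotopies from the identity has realizable end maps: approximate the generating fields by their Fej\'er means and split the flows into short steps.

Next we store more information than $d$ variables can hold.
Consider the continuous piecewise linear functions $h$ on the circle with nodes $l/(d+2)$ and $h(0)=0$.
They form a space of dimension $d+1$.
Let $\Sigma$ be its unit sphere for the norm $\max|h'|$, and fix a small $\delta>0$.
By smoothing $h$, we see that the family
\begin{equation*}
H_h=\big(\mathrm{id}+(1-\delta)h\big)^{-1}\,,\qquad h\in\Sigma\,,
\end{equation*}
is realizable.
It sends the uniform density to $1+(1-\delta)h'$.

For each of the $d+2$ arcs between nodes, fix a reading input.
It sends all but length $\delta$ of that arc to voltages above $\vmax-\delta$, and all but length $\delta$ of its complement to voltages below $\vmin+\delta$.
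Such an input exists because a diffeomorphism can do this.
Every $h\in\Sigma$ has slope $\pm1$ on some arc.
After that arc is read, the densities belonging to $h$ and $-h$ give mean voltages that differ by $2A/(d+2)+O(\delta)$.
There are only finitely many reading maps, all continuous.
The estimate therefore persists when the $H_h$ are replaced by the flow maps of a sufficiently accurate continuous family of inputs $I_h$.

The state of a description at the end of $I_h$ is a continuous map $\Sigma\to\R^d$.
By the Borsuk--Ulam theorem, it takes the same value at some pair $h,-h$.
The description predicts the same result for both readings, so one prediction is wrong by at least $A/(d+2)-O(\delta)$.
Let $\delta\to0$. $\square$

\emph{Could the neuron be built differently? }
Allow any number of gating variables $z$, ranging over a connected manifold $\Omega$, possibly with corners:
\begin{equation}\label{eq:general}
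\dot v=F(v,z)-gv+I\,,\qquad\dot z=G(v,z)\,,
\end{equation}
with $F$ and $G$ locally Lipschitz.

\textbf{Theorem 3.}
\emph{Suppose a $C^1$ map $x:\R\times\Omega\to\Rh$ satisfies $\dot x=x^2-gx+I$ at every state and for every $I$. Suppose also that some trajectory stays in a compact set while $x$ passes $\infty$ infinitely often. Then:}

(a) \emph{$x=v+w(z)$, where $w$ obeys Eq.~\eqref{eq:w} and winds around $\Rh$ along some loop in $\Omega$. In particular, $\Omega$ is not a cube, a simplex or a Euclidean space.}

(b) \emph{If $g$ is changed while $F$ and $G$ are kept, this $x$ obeys no closed equation.}

(c) \emph{If the average of $F$ over finite ensembles is determined by the mean voltage and the distribution of $x$, then $F=k(x)-\lambda v$ for a continuous $k$ and a constant $\lambda$.}

\emph{Proof.}
Put $\vartheta=2\arctan x$.
Comparing coefficients of $I$ gives $\partial_v\vartheta=1+\cos\vartheta$, whose flow translates $x$.
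Hence $x=v+w$ with $w(z)=x(0,z)$, and subtraction gives Eq.~\eqref{eq:w}.
If $w$ wound along no loop, $\vartheta$ would lift to a continuous real function on $\R\times\Omega$.
That function would be bounded on compact sets, yet it gains $2\pi$ per spike.
This proves (a).

In particular, $w$ is onto, so every pair $(v,x)$ occurs.
Changing $g$ to $g'$ adds $(g-g')v$ to $\dot x$.
This is not a function of $x$, which proves (b).

For (c), one-neuron ensembles show that $F$ is a function of $(v,x)$.
Two-neuron ensembles show that $F(v_1+a,x_1)+F(v_2-a,x_2)$ does not depend on $a$.
So $F(v+a,x)-F(v,x)$ depends only on $a$.
It is additive and continuous in $a$, hence linear.
Continuity of $k$ follows by restricting to the loop in (a). $\square$

The third macroscopic variable cannot be eliminated either.
Suppose a smooth graph $V=\mathcal V(Q)$ were invariant under Eqs.~\eqref{eq:macro} for every $I$.
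Comparing coefficients of $I$ shows that $\mathcal V-\re Q$ depends only on $\im Q$.
Equation~\eqref{eq:V} then makes $K-(\re Q)^2$ affine in $\re Q$, which is impossible because $K$ is bounded.

\emph{Discussion. }
One angular variable allows finite spikes, additive inputs and an exact description to coexist.
This supplies an extension of the kind that Ref.~\cite{cestnik} asks for.
It does not give an exact description of the original one-variable neuron with additive noise.
The closure covers $R$, $V$ and the law of $v+w$, and we do not claim it for the full voltage density at finite $\lambda$.
Spikes are timed by the gating variable, and the conductance $g$ must be constant and matched in Eq.~\eqref{eq:w}.
The bound~\eqref{eq:law} is a worst case over inputs of unrestricted duration, so approximations for particular inputs can do better.

Several earlier works come close.
Reference~\cite{laing} regularizes the voltage that enters the gap-junction mean field of $\theta$-neurons.
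Reference~\cite{mp} treats asymmetric spikes in the limit of infinite threshold.
Reference~\cite{pietras} averages prescribed pulses over the Lorentzian density, as we do in Eq.~\eqref{eq:ansatz}.
An extra variable that preserves the reduction appears in the adapting neurons of Ref.~\cite{pcm}, whose voltage still diverges.
Complex Riccati units~\cite{cma,pc} can have a finite real part and additive input, but their M\"obius flow has no attracting limit cycle to fix a spike shape.

Some of our tools are also borrowed.
Removing an input from an auxiliary equation by subtracting the measured variable, as in $w=x-v$, is the device behind reduced-order observers~\cite{luenberger}.
Steering oscillator ensembles through Lie brackets or Fourier modes is developed in Refs.~\cite{ldr,abs,mm}, and the Borsuk--Ulam step follows the theory of nonlinear widths~\cite{dhm}.

Equation~\eqref{eq:Q} keeps the form of the standard QIF reduction, and the spike shape enters only through the harmonic function $K$.
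The influence of a waveform on electrical synchronization can therefore be studied in three equations, at any strength of coupling, heterogeneity and Cauchy noise.

\end{document}
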